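# On Robust Barycenters of Samples: Logarithmic Pooling and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust barycenter of Le et al. (2021) replaces the marginal constraints of the Wasserstein barycenter by Kullback–Leibler penalties of size $\tau$. We ask what it estimates when its inputs are samples and $\tau$ is small. When the log-likelihood ratios are Lipschitz, we show that it estimates the normalized geometric mean of the underlying densities. For the distance cost, its bounded-Lipschitz error is at most an absolute constant times the Wasserstein error of importance sampling with the true, unknown weights. This holds in any Polish space and for any number $m$ of measures. The estimator is minimax optimal under Wasserstein perturbations and outliers. For fixed $m$, it attains the optimal rate $N^{-1/d}$ from $N$ samples per measure in dimension $d\ge3$. We then determine its limits as $\tau\to0$ with $N$. There are five regimes, leading from the geometric mean, through the unweighted product of the densities, to a single random atom.

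## 1 Introduction

Wasserstein barycenters [1] are a standard way to merge distributions that are known only through samples, for example subset posteriors in scalable Bayesian inference [20]. To limit the effect of outliers, Le et al. [15] replaced each marginal constraint by a Kullback–Leibler (KL) penalty of size $\tau$ and studied the time needed to compute the resulting robust barycenter. Solvers for continuous inputs followed [12]. These works treat the robust barycenter as a substitute for the Wasserstein barycenter, which corresponds to $\tau=\infty$.

Suppressing outliers calls for a small $\tau$, and there the picture changes. If transport were forbidden, the minimizer would be the *logarithmic pool*, the normalized geometric mean of the input densities [13]. Small-penalty limits of this kind are known for fixed inputs in related models [4, 16, 23]. They do not apply to samples, because independent point clouds are mutually singular and their geometric mean is zero. This leaves a question that we have not seen asked: *what does the robust barycenter of samples estimate when $\tau$ is small, and how well?*

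**Our Contribution:** The answer has two parts.

1. **On logarithmic pooling,** we prove an oracle inequality. Without access to any density, the robust barycenter estimates the logarithmic pool about as well as importance sampling with the true weights. Only the likelihood *ratios* must be regular, and for the distance cost $\tau$ does not depend on the sample size. The error is linear in the size of Wasserstein perturbations and in the fraction of outliers, and a lower bound matches it up to an absolute constant. The guarantees for the nonparametric merging methods of [17, 21, 22] require smooth densities and do not cover outliers.

2. **On phase transitions,** we take $N$ samples from each of $m$ densities on $\mathbb R^d$ and the cost $|x-y|^q$. We find the limit of the barycenter for every scaling $\tau\to0$. It changes at $\tau\asymp N^{-q/d}$ and at $\tau\asymp N^{-qm/(d(m-1))}$. Between these thresholds it is the normalized *product* of the densities, whatever the barycenter weights are. We deduce a necessary and sufficient condition for consistency over all densities.

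**Organization:** Section 2 recalls robust barycenters and pooling. Section 3 gives the finite-sample results and Section 4 the phase transitions. Section 5 works out three examples, and Section 6 concludes. Complete proofs are in the supplement.

**Notation:** We write $[m]=\{1,\dots,m\}$ with $m\ge2$. The weights $\omega_i$ are positive and sum to one, $(\mathcal X,\mathsf d)$ is a Polish space, and $q\ge1$. The Wasserstein distance of order $q$ is $W_q$. For $D>0$, the bounded-Lipschitz distance $W^D$ is the distance $W_1$ for the metric $\min\{\mathsf d,D\}$. It equals $W_1$ when $\mathcal X$ has diameter at most $D$. By Kantorovich–Rubinstein duality,
$$W^D(Q,G)=\sup_{\psi\in\mathcal T}\int\psi\,d(Q-G),\qquad \mathcal T:=\{\psi:\mathcal X\to[D,2D]\ \text{1-Lipschitz}\}.$$

## 2 Background on Robust Barycenters and Pooling

**Robust Barycenter:** A *plan* $\pi=(\pi_1,\dots,\pi_m)$ consists of probability measures on $\mathcal X\times\mathcal X$ with a common second marginal $Q$. We denote their first marginals by $R_i$. Given input probability measures $\mu_1,\dots,\mu_m$, the robust semi-constrained barycenter problem of [15] is to minimize
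$$F(\pi):=\sum_{i=1}^m\omega_i\Big[\int\mathsf d(x,y)^q\,d\pi_i(x,y)+\tau\,\mathrm{KL}(R_i\|\mu_i)\Big].\tag{1}$$
The marginal $Q$ of a minimizer is a *robust barycenter*. In the free-support problem $Q$ is unrestricted. In the fixed-support problem the $\mu_i$ are finitely supported and $Q$ must be carried by the union $S$ of their supports. We write $V_S$ for the fixed-support minimum.

**Pooling:** Let $P_1,\dots,P_m$ have densities $p_i$ with respect to a common measure. Their logarithmic pool $G$ has density $Z^{-1}\prod_ip_i^{\omega_i}$, where $Z=\int\prod_ip_i^{\omega_i}$ is assumed positive. It does not depend on the reference measure, and
$$\sum_i\omega_i\,\mathrm{KL}(G\|P_i)=-\log Z.\tag{2}$$

**Barycenters vs Pools:** The difference matters in Bayesian inference. The subset posteriors of [20] are proportional to the prior times the $m$-th power of a subset likelihood. Their Wasserstein barycenter approximates the full posterior, whereas their equally weighted logarithmic pool *equals* it. See [6] for recent work on integration against products of densities.

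## 3 Logarithmic Pooling and its Statistical Complexity

Throughout this section we make the following assumption.

**Assumption 1.** There are positive functions $w_1,\dots,w_m$ on $\mathcal X$ such that $G=w_iP_i$, $\prod_iw_i^{\omega_i}\equiv1/Z$, and each $\log w_i$ is $L$-Lipschitz.

This holds whenever $P_i=e^{\ell_i}\nu$ and the differences $\ell_i-\ell_j$ are $L$-Lipschitz. The measure $\nu$ is arbitrary and may be singular. Gaussians with a common covariance qualify, as do subset posteriors in logistic regression under any prior. We fix $D>0$ and put $\Lambda:=L+1/D$.

### 3.1 An Oracle Inequality

We begin with the population problem. Dupuis and Mao [9, Remark 3.6] observed that the infimal convolution of KL and $W_1$ reduces to KL when the log-likelihood ratio is Lipschitz with a small enough constant. The following is its counterpart for barycenters.

**Proposition 1.** *If $q=1$ and $\tau L\le1$, then $G$ is the unique free-support robust barycenter of $P_1,\dots,P_m$.*

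For the rest of the section, the inputs are finitely supported approximations $\mu_i$ of $P_i$, with $n$ atoms in total.

**Definition 1 ($\varepsilon$-approximation).** A finitely supported plan $\pi$ is an $\varepsilon$-approximation if $F(\pi)\le V_S+\varepsilon$.

This includes finitely supported minimizers of the free-support problem. An inexact plan needs one final reweighting. With $r_i:=dR_i/d\mu_i$, define
$$\theta(y):=\exp\Big(-\sum_i\omega_i\sum_x\pi_i(x\mid y)\Big[\frac{\mathsf d(x,y)^q}{\tau}+\log r_i(x)\Big]\Big),\qquad Q^+:=\frac{\theta\,Q}{\int\theta\,dQ}.\tag{3}$$

**Lemma 1 (Domination).** *Suppose that $\Lambda t\le t^q/\tau+b$ for all $t\ge0$. Then every finitely supported plan with $F(\pi)<\infty$ and every $\psi\in\mathcal T$ satisfy*
$$\int\psi\,dQ^+\le Z\,e^{\,b+F(\pi)/\tau}\prod_i\Big(\int\psi\,w_i\,d\mu_i\Big)^{\omega_i}.$$
*If $\pi$ is a fixed-support or free-support minimizer, then $Q^+=Q$.*

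The lemma turns an error in the objective into an error of the same order in the barycenter. An argument through Pinsker's inequality would lose a square root.

Our benchmark is an oracle that knows the functions $w_i$. It forms the importance sampling estimates $G_i$, whose average error is $\Delta$:
$$G_i:=\frac{w_i\,\mu_i}{\int w_i\,d\mu_i},\qquad \Delta:=\sum_i\omega_i\,W_1(G_i,G).$$

**Theorem 1.** *Let $q=1$ and $\tau\le1/\Lambda$. For arbitrary finitely supported $\mu_1,\dots,\mu_m$, every $\varepsilon$-approximation satisfies*
$$W^D(Q^+,G)\le\frac D\tau\,(6\Delta+2\varepsilon).$$
*In particular, for $D=1/L$ and $\tau=1/(2L)$, every fixed-support robust barycenter satisfies $W^D(Q,G)\le12\Delta$.*

*Proof Sketch.* The oracle's estimates form a feasible plan with $R_i=G_i$, which bounds $V_S$. When this bound is inserted into Lemma 1, the constant $Z$ and the normalizers $\int w_i\,d\mu_i$ cancel. Details are in Appendix A.2.

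**Remark 1.** The theorem is deterministic, so it applies to dependent samples. Its constants involve neither $m$, the weights, the dimension, nor $Z$. Poor overlap between the $P_i$ enters only through the oracle's own error.

Any solver can supply the plan. For completeness we record entropic mirror descent, whose analysis is standard [3].

> **Algorithm 1: RobustPool**
>
> **Initialization:** $\pi_i$ uniform on $\operatorname{supp}\mu_i\times S$ for $i\in[m]$.
>
> **Repeat** $\lceil2\tau\log(n)/\varepsilon\rceil$ times:
> 1. $K_i(x,y)\leftarrow\pi_i(x,y)\,e^{-\mathsf d(x,y)^q/\tau}/r_i(x)$ and $b_i(y)\leftarrow\sum_xK_i(x,y)$.
> 2. $Q\leftarrow\prod_ib_i^{\omega_i}$, normalized to mass one.
> 3. $\pi_i(x,y)\leftarrow K_i(x,y)\,Q(y)/b_i(y)$.
>
> **Return** $Q^+$.

**Proposition 2.** *The last plan of Algorithm 1 is an $\varepsilon$-approximation. Each iteration takes $O(n^2)$ operations.*

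### 3.2 Minimax Analysis

We now allow both small displacements and outliers, in the spirit of [18]. For $\rho>0$ and $\alpha\in[0,1/2]$, call the data a *$(\rho,\alpha)$-corruption* of $P_1,\dots,P_m$ if
$$\mu_i=(1-\alpha)\mu_i^0+\alpha\,\nu_i,\qquad\sum_i\omega_i\,W_q(\mu_i^0,P_i)^q\le\rho^q,$$
where $\mu_i^0,\nu_i$ are probability measures and the outlier distributions $\nu_i$ are arbitrary. Let $\mathcal M(B,L)$ be the class of tuples that satisfy Assumption 1 with $w_i\le B$ for all $i$.

**Theorem 2.**

*(a) Let $\tau=\rho^{q-1}/\Lambda$. For every $(\rho,\alpha)$-corruption of a tuple in $\mathcal M(B,L)$, every $\varepsilon$-approximation satisfies*
$$W^D(Q^+,G)\le2^{q+2}B(1+LD)\rho+6BD\alpha+2D\varepsilon/\tau.$$

*(b) Let $\mathcal X=\mathbb R$, $q=1$, $B\ge4$, $LD\ge1$ and $\max_i\omega_i\le2/3$. For every estimator $\widehat G$ there are a tuple in $\mathcal M(B,L)$ and a $(\rho,\alpha)$-corruption of it such that*
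$$W^D(\widehat G,G)\ge\frac1{1440}\min\big\{D,\ B(1+LD)\rho+BD\alpha\big\}.$$

Since $W^D\le D$, the two bounds match up to an absolute constant in all five parameters $B,L,D,\rho,\alpha$. For $q=1$, the estimator needs to know neither $\rho$, $\alpha$ nor $B$.

For $d\ge3$, the empirical measure of $N$ independent draws from any law on $[0,1]^d$ has expected $W_1$ error at most $C_dN^{-1/d}$ [10]. Taking $D=\sqrt d$ in part (a) gives the following.

**Corollary 1.** *Let $\mathcal X=[0,1]^d$ with $d\ge3$, let the tuple belong to $\mathcal M(B,L)$, and let $\mu_i^0$ be the empirical measure of $N$ independent draws from $P_i$. For $q=1$, $\tau=1/\Lambda$ and $\varepsilon=N^{-1/d}$,*
$$\mathbb E\,W_1(Q^+,G)\le C_d'\,B\big[(1+L)N^{-1/d}+\alpha\big].$$

**Remark 2.** For fixed $m$, the rate $N^{-1/d}$ is optimal. The class contains all tuples with $P_1=\dots=P_m$, and estimating an arbitrary law on $[0,1]^d$ from $mN$ draws has minimax $W_1$ risk at least $c_d(mN)^{-1/d}$ [19]. Thus the robust barycenter has the same worst-case rate as $N$ exact draws from $G$.

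**Remark 3.** The merging methods of [17, 22] first estimate each density. For example, [22] assumes $C^1$ densities and bounds the error by a multiple of the density estimation error, with a factor that grows with $m$. Those results use stronger losses, so the rates are not directly comparable. Under Assumption 1, Lebesgue densities need not exist. The linear dependence on $\rho$ also contrasts with the Hölder exponent $1/6$ obtained for Wasserstein barycenters in [5].

## 4 Phase Transitions for a Vanishing Penalty

With $\Delta\asymp N^{-1/d}$, Theorem 1 becomes vacuous when $\tau\lesssim N^{-1/d}$. We now show that the target itself changes at that scale.

In this section $\mathcal X=\mathbb R^d$, and $P_i$ has a Lebesgue density $p_i$, with $Z>0$. Assumption 1 is dropped. The sets $\xi_1,\dots,\xi_m$ are independent samples of size $N$, and $\mu_i$ is uniform on $\xi_i$. We let $Q_N$ be any measurably chosen free-support robust barycenter for $\tau=\tau_N$.

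### 4.1 The Affinity of Point Clouds

For a tuple $\mathbf x=(x_1,\dots,x_m)$, put
$$c(\mathbf x):=\min_y\sum_i\omega_i|x_i-y|^q,\qquad k(\mathbf x):=e^{-c(\mathbf x)/\tau}.$$
Let $\xi=(\xi_1,\dots,\xi_m)$ be any finite sets. A function $a$ on $\xi_1\times\dots\times\xi_m$ is *admissible* if $a=k\prod_i\gamma_i^{\omega_i}$, where each $\gamma_i\ge0$ sums to at most one over the tuples with any given $i$-th coordinate. The *affinity* is
$$A(\xi):=\max\Big\{\sum_{\mathbf x}a(\mathbf x):\ a\text{ admissible}\Big\}.$$
The next lemma adapts the semi-coupling formulations of unbalanced transport [7, 11, 16] to problem (1).

**Lemma 2 (Connection with the affinity).** *There are a maximizing $a$ and probability measures $\sigma_{\mathbf x}$, each carried by the convex hull of $\mathbf x$, such that*
$$\bar Q_N:=A(\xi)\,Q_N=\sum_{\mathbf x}a(\mathbf x)\,\sigma_{\mathbf x}.$$

For $\mathbf t\in[0,\infty)^m$, let $\zeta^{\mathbf t}$ consist of independent Poisson processes on $\mathbb R^d$ with intensities $t_1,\dots,t_m$. With the affinity taken at $\tau=1$, define
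$$\Psi(\mathbf t):=\sup_{R>0}R^{-d}\,\mathbb E\,A\big(\zeta^{\mathbf t}\cap[0,R)^d\big).$$
This function depends only on $d$, $q$ and the weights.

### 4.2 Limit Analysis

Put $\bar d:=d(m-1)$ and
$$h:=\tau_N^{1/q},\qquad\lambda_N:=Nh^d,\qquad\beta_N:=N^mh^{\bar d}.$$
Up to constants, $\lambda_N$ counts the points in a ball of radius $h$, and $\beta_N$ counts the tuples of diameter at most $h$.

For bounded densities, let $I:=\int\prod_ip_i$ and let $P_\times$ have density $I^{-1}\prod_ip_i$. Let $v$ be the volume of $\{z\in\mathbb R^{\bar d}:c(0,z)\le1\}$. Finally, let $Y_1,Y_2,\dots$ be independent draws from $P_\times$, and let $\Gamma_1<\Gamma_2<\cdots$ be an independent unit-rate Poisson process on $[0,\infty)$.

**Theorem 3.** *Let $\tau_N\to0$, and in (c)–(e) assume that the densities are bounded. Then $Q_N$ converges in distribution, for the weak topology, to the following limit.*

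| | Regime | Limit |
|---|---|---|
| (a) | $\lambda_N\to\infty$ | the logarithmic pool $G$ |
| (b) | $\lambda_N\to\lambda\in(0,\infty)$ | the law with density proportional to $\Psi(\lambda p_1,\dots,\lambda p_m)$ |
| (c) | $\lambda_N\to0$ and $\beta_N\to\infty$ | the normalized product $P_\times$ |
| (d) | $\beta_N\to\beta\in(0,\infty)$ | $\sum_je^{-T_j}\delta_{Y_j}\big/\sum_je^{-T_j}$, where $T_j=(\Gamma_j/(\beta vI))^{q/\bar d}$ |
| (e) | $\beta_N\to0$ | the single random atom $\delta_{Y_1}$ |

*In (a)–(c) the limit is deterministic, so the convergence holds in probability.*

*Proof Sketch.* The affinity is superadditive and nearly local. A law of large numbers in the style of [24] then gives (a) and (b). When $\lambda_N\to0$, close tuples rarely share a point, so $a\approx k$. The barycenter then weights tuples by a kernel, much as the samplers of [17, 21] do by design. A variance bound gives (c), and Poisson approximation gives (d) and (e). Details are in Appendix B.

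The next corollary is an analogue of Devroye's theorem on kernel density estimates [8].

**Corollary 2.** *We have $Q_N\to G$ in probability for all densities with $Z>0$ if and only if $\tau_N\to0$ and $N\tau_N^{d/q}\to\infty$.*

**Remark 4.** The proof of Theorem 3 uses only that $\sigma_{\mathbf x}$ lies on the convex hull of $\mathbf x$. Taking $\sigma_{\mathbf x}=\delta_{x_i}$ shows that each relaxed marginal $R_i$ has the same limits. For $m=2$ and equal weights, $c(\mathbf x)=2^{-q}|x_1-x_2|^q$. The theorem therefore also describes both marginals of the robust unconstrained optimal transport plan of [15], with penalty $2^{q-1}\tau$.

## 5 Examples

**The Threshold $\tau L=1$:** Let $P_\pm=\mathcal N(\pm L,1)$, with equal weights and $q=1$. Then $G=\mathcal N(0,1)$, and Assumption 1 holds with constant $L$. If the relaxed marginals have means $u_\pm$, then
$$F\ge\tfrac12|u_+-u_-|+\tfrac\tau4\big[(u_+-L)^2+(u_-+L)^2\big].$$
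The right side is minimized at $u_\pm=\pm s$, where $s=(L-1/\tau)_+$. This value is attained by $R_\pm=\mathcal N(\pm s,1)$ and $Q=\mathcal N(t,1)$ for every $|t|\le s$. Hence the conclusion of Proposition 1 fails as soon as $\tau L>1$.

**The Weights Are Harder than the Pool:** On $[0,1]$, let $p_2=1$ and $p_1(x)=1+s\sin(x/s)$, where $1/(2\pi s)$ is a positive integer, and take equal weights. Assumption 1 holds with $L=1$, and $W_1(P_1,P_2)=s^2$. With $\rho=s^2$, the data cannot distinguish $(P_1,P_2)$ from $(P_2,P_2)$, although their functions $w_i$ differ by order $s$ in $L^1$. The oracle's weights are thus determined at best to order $\sqrt\rho$, while Theorem 2 recovers the pool to order $\rho$.

**Identical Clean Inputs:** Let every $P_i$ be the standard Gaussian on $\mathbb R^d$, with no outliers. In regime (a) the barycenter converges to this Gaussian. In regime (c) it converges to a Gaussian whose covariance is $m$ times smaller.

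## 6 Conclusion

With a small penalty, the robust barycenter of samples is an optimal, outlier-robust estimator of the logarithmic pool. Once its length scale falls below the spacing of the samples, it estimates the product of the densities instead, and eventually it collapses to one atom. Three points are left open: the sharp dependence on $m$ in Corollary 1, the sharp dependence on $B$ when $q>1$, and an explicit formula for $\Psi$.

---

# Supplement

Appendix A proves the results of Section 3, and Appendix B those of Section 4.

## A Logarithmic Pooling: Omitted Proofs

### A.1 Useful Results

**Proof of Proposition 1.** Take a plan with $F(\pi)<\infty$ and glue it along $Q$ into a random vector $(X_1,\dots,X_m,Y)$. Put $r_i=dR_i/dP_i$. Since $\sum_i\omega_i\log w_i(Y)=-\log Z$ and $L\le1/\tau$,
$$\sum_i\omega_i\Big[\frac{\mathsf d(X_i,Y)}\tau+\log r_i(X_i)\Big]+\log Z\ \ge\ \sum_i\omega_i\log\frac{r_i}{w_i}(X_i).$$
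As $r_i/w_i=dR_i/dG$, taking expectations gives
$$F(\pi)/\tau+\log Z\ge\sum_i\omega_i\mathrm{KL}(R_i\|G).$$
By (2), the plan $X_i=Y\sim G$ has value $-\tau\log Z$, so it is optimal. Any minimizer must have $R_i=G$ for all $i$. By (2) again its transport cost vanishes, so $Q=G$. ∎

**Proof of Lemma 1.** The function $\log\psi$ is $1/D$-Lipschitz, so $\log(\psi w_i)$ is $\Lambda$-Lipschitz. Therefore
$$\log(\psi w_i)(y)\le\log(\psi w_i)(x)+\mathsf d(x,y)^q/\tau+b.$$
Average over $x\sim\pi_i(\cdot\mid y)$ and over $i$ with weights $\omega_i$, then add $\log\theta(y)$ to both sides:
$$\log\frac{\theta(y)\psi(y)}Z\le b+\sum_i\omega_i\sum_x\pi_i(x\mid y)\log\frac{\psi w_i}{r_i}(x).$$
Apply Jensen's inequality in $x$, exponentiate, and integrate in $y$ using Hölder's inequality. This gives
$$\int\theta\psi\,dQ\le Ze^b\prod_i\Big(\int\frac{\psi w_i}{r_i}\,dR_i\Big)^{\omega_i}\le Ze^b\prod_i\Big(\int\psi w_i\,d\mu_i\Big)^{\omega_i}.$$
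By (3), $\int\log\theta\,dQ=-F(\pi)/\tau$, so $\int\theta\,dQ\ge e^{-F(\pi)/\tau}$. This proves the inequality.

Now let $\pi$ be a minimizer and let $\int\chi\,dQ=0$. The plans $(1+t\chi(y))\pi_i$ are feasible for small $|t|$, and the derivative of $F$ at $t=0$ is $-\tau\int\chi\log\theta\,dQ$. It vanishes for every such $\chi$, so $\theta$ is constant on the support of $Q$. ∎

**Proof of Proposition 2.** Write $\mathcal K(\pi\|\pi')=\sum_i\omega_i\mathrm{KL}(\pi_i\|\pi'_i)$. Let $\pi^l$ be the current iterate and let $K_i$ be computed from it. For a feasible $\pi$ with $F(\pi)<\infty$, set
$$\widetilde F(\pi):=\tau\sum_i\omega_i\int\log\frac{\pi_i}{K_i}\,d\pi_i=F(\pi)+\tau\mathcal K(\pi\|\pi^l)-\tau\sum_i\omega_i\mathrm{KL}(R_i\|R_i^l).$$
By data processing, $F\le\widetilde F\le F+\tau\mathcal K(\cdot\|\pi^l)$.

Each $\log(\pi_i^{l+1}/K_i)$ depends only on $y$, and their weighted sum is constant. Hence $\widetilde F(\pi)=\widetilde F(\pi^{l+1})+\tau\mathcal K(\pi\|\pi^{l+1})$, and so
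$$F(\pi^{l+1})\le F(\pi)+\tau\big[\mathcal K(\pi\|\pi^l)-\mathcal K(\pi\|\pi^{l+1})\big].$$
The choice $\pi=\pi^l$ shows that $F(\pi^l)$ is nonincreasing. Choosing a minimizer $\pi$, summing, and using $\mathcal K(\pi\|\pi^0)\le2\log n$ gives $F(\pi^l)-V_S\le2\tau\log(n)/l$. The $m$ matrices have at most $n^2$ entries in total. ∎

### A.2 Detailed Proof of Theorem 1

We may assume $\Delta<\infty$. Put $z_i=\int w_i\,d\mu_i$ and choose $j$ with $W_1(G_j,G)\le\Delta$. Consider the plan that couples each $R_i=G_i$ optimally with $Q=G_j$. It is feasible for the fixed-support problem, and its transport cost is at most $2\Delta$. Moreover,
$$\mathrm{KL}(G_i\|\mu_i)=\int\log w_i\,dG_i-\log z_i\le\int\log w_i\,dG+L\,W_1(G_i,G)-\log z_i.$$
Every $\varepsilon$-approximation therefore satisfies
$$Z\,e^{F(\pi)/\tau}\prod_iz_i^{\omega_i}\le e^\kappa,\qquad\kappa:=(2/\tau+L)\Delta+\varepsilon/\tau.$$
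Lemma 1 applies with $b=0$. Together with the AM–GM inequality, it gives for $\psi\in\mathcal T$
$$e^{-\kappa}\int\psi\,dQ^+\le\prod_i\Big(\int\psi\,dG_i\Big)^{\omega_i}\le\int\psi\,dG+\Delta.$$
Since $\psi\le2D$ and $1-e^{-\kappa}\le\kappa$, we obtain $W^D(Q^+,G)\le\Delta+2D\kappa$. The theorem follows from $1+2LD\le2D\Lambda\le2D/\tau$. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Draw $U\sim G$. Given $U$, draw each $X_i$ from the transition kernel of an optimal coupling from $P_i$ to $\mu_i^0$, and let $R_i$ be the law of $X_i$. Since $G\le BP_i$,
$$\mathbb E\,\mathsf d(X_i,U)^q\le B\,W_q(\mu_i^0,P_i)^q.$$
Choose $j$ with $W_q(\mu_j^0,P_j)\le\rho$ and put $Y=X_j$. The laws of $(X_i,Y)$ form a fixed-support plan with transport cost at most $2^qB\rho^q$.

By data processing and $\mu_i\ge(1-\alpha)\mu_i^0$,
$$\mathrm{KL}(R_i\|\mu_i)\le\mathrm{KL}(G\|P_i)-\log(1-\alpha)\le\mathrm{KL}(G\|P_i)+2\alpha.$$
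Using (2) and $\rho^q/\tau=\Lambda\rho$, we find $V_S/\tau\le-\log Z+2^qB\Lambda\rho+2\alpha$.

Considering $t\le\rho$ and $t\ge\rho$ separately shows that Lemma 1 applies with $b=\Lambda\rho$. For $\psi\in\mathcal T$, the function $\psi w_i$ is at most $2DB$ and has a $\Lambda$-Lipschitz logarithm, so it is $2DB\Lambda$-Lipschitz. Thus
$$\sum_i\omega_i\int\psi w_i\,d\mu_i\le\int\psi\,dG+2DB(\Lambda\rho+\alpha).$$
Arguing as in Appendix A.2, we conclude that
$$W^D(Q^+,G)\le2DB(\Lambda\rho+\alpha)+2D\big(\Lambda\rho+2^qB\Lambda\rho+2\alpha+\varepsilon/\tau\big).$$
Part (a) follows because $B\ge1$ and $D\Lambda=1+LD$.

**Lower bound.** Since $\max_i\omega_i\le2/3$, we can split $[m]$ into two groups of total weights $\omega\in[1/3,1/2]$ and $1-\omega$. All measures in the first group will equal $P'$, and all in the second will equal $P''$.

Put $s=2/B\le1/2$, $u=\min\{1/2,BL\rho\}$ and $\alpha'=\min\{\alpha,s\}$. Define $t\in[s,1/2]$ by
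$$\Big(\frac t{1-t}\Big)^{1-\omega}=\Big(\frac s{1-s}\Big)^\omega.$$
On the three points $0$, $1/L$ and $T$, with $T\ge D+1/L$ large, let
$$P'=\big(s(1-u),\ su,\ 1-s\big),\qquad P''=\big((1-t)(1-u),\ (1-t)u,\ t\big).$$
The pool of this base tuple gives mass $1/2$ to $E=\{0,1/L\}$. We form two alternatives by replacing $P'$ with
$$P'_{1}=\big(s(1-u/2),\ su/2,\ 1-s\big)\qquad\text{or}\qquad P'_{2}=(1-\alpha')P'+\alpha'P'(\cdot\mid E).$$

*Membership in the class.* In the base tuple, $w_i\le1/(2s)$ at all three points. Each alternative changes every mass of $P'$ by a factor in $[1/2,2]$, and hence every mass of the pool by a factor at most $2^{2\omega}\le2$. So $w_i\le2/s=B$ in all three tuples.

The log-ratio $\ell$ of the two measures changes by at most $\log3$ between $0$ and $1/L$. For large $T$ it is therefore $(3L/2)$-Lipschitz. Extend it linearly between the points and constantly outside them. Then $e^{-(1-\omega)\ell}/Z$ and $e^{\omega\ell}/Z$ satisfy Assumption 1 and are bounded by $B$ on $\mathbb R$.

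*Indistinguishability.* We have $W_1(P',P'_1)=su/(2L)\le\rho$ and $P'_2\ge(1-\alpha)P'$. Each alternative is thus a $(\rho,\alpha)$-corruption both of itself and of the base tuple.

*Separation.* The first alternative multiplies the pool's odds of $E$ by
$$(1-u/2)^\omega(1-u)^{1-\omega}+2^{-\omega}u\le1-u\,(1-\omega/2-2^{-\omega})\le1-u/30.$$
The first step is AM–GM. For the second, the bracket is concave in $\omega$ and exceeds $1/30$ at $\omega=1/3$ and $\omega=1/2$. The mass of $E$ therefore drops by at least $u/120$.

The second alternative multiplies the odds by at least $(1+\alpha'/s)^{1/3}\ge1+\alpha'/(4s)$. The mass of $E$ therefore rises by at least $\alpha'/(20s)$.

The distance $W^D$ between two of these pools is at least $D$ times the difference of their masses on $E$. By the triangle inequality, every estimator has worst-case error at least
$$\frac D2\max\Big\{\frac u{120},\frac{\alpha'}{20s}\Big\}\ge\frac D{480}\min\big\{1,\ B\max\{L\rho,\alpha\}\big\}.$$
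Finally, $LD\ge1$ gives $(1+LD)\rho+D\alpha\le3D\max\{L\rho,\alpha\}$, which proves (b). ∎

## B Phase Transitions: Useful Lemmas and Omitted Proofs

With $c_0=2^{-q}\min_i\omega_i$, we have
$$c_0\operatorname{diam}(\mathbf x)^q\le c(\mathbf x)\le\operatorname{diam}(\mathbf x)^q.\tag{4}$$
Below, constants $C$ do not depend on $N$.

### B.1 Useful Lemmas

**Proof of Lemma 2.** Gluing a plan along $Q$ and optimizing over $y$ shows that the minimum $V$ of (1) is the minimum of
$$J(\nu)=\int c\,d\nu+\tau\sum_i\omega_i\mathrm{KL}(R_i\|\mu_i)$$
over laws $\nu$ of tuples, where $R_i$ is the $i$-th marginal of $\nu$. It also shows that $Q_N=\sum_{\mathbf x}\nu^*(\mathbf x)\sigma_{\mathbf x}$, where $\nu^*$ is optimal and $\sigma_{\mathbf x}$ is carried by the minimizers in the definition of $c(\mathbf x)$. These minimizers lie in the convex hull of $\mathbf x$, since projecting an outside point onto the hull shortens all $m$ distances.

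Let $a$ be admissible with total mass $|a|>0$, and put $\nu=a/|a|$. By Jensen's inequality, $\int\log(\gamma_i(\mathbf x)R_i(x_i)/\nu(\mathbf x))\,d\nu\le0$. Hence
$$\log|a|=\int\log\frac a\nu\,d\nu\le\log N-\frac{J(\nu)}\tau\le\log N-\frac V\tau.$$

Conversely, take $\gamma_i(\mathbf x)=\nu^*(\mathbf x)/R_i^*(x_i)$ on the support of $\nu^*$ and zero elsewhere. For the resulting $a$, Jensen's inequality gives
$$\log|a|\ge\int\log\frac a{\nu^*}\,d\nu^*=\log N-\frac V\tau.$$
So this $a$ is maximizing, and equality in Jensen's inequality forces $a=A(\xi)\nu^*$. ∎

**Lemma 3.** *Let $\xi$ consist of any finite sets, and let $a$ be admissible.*

*(i) If a family $\mathcal F$ of tuples has $n_i$ distinct $i$-th coordinates, then $\sum_{\mathcal F}a\le(\max_{\mathcal F}k)\prod_in_i^{\omega_i}$. In particular, $a\le k$.*

*(ii) $(\min k)\prod_i|\xi_i|^{\omega_i}\le A(\xi)\le\prod_i|\xi_i|^{\omega_i}$, where the minimum is over the tuples of $\xi$.*

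*(iii) $A(\xi)\ge\sum_jA(\xi\cap O_j)$ for disjoint sets $O_j$.*

*(iv) If $\xi_i'\subset\xi_i$ for all $i$, then*
$$0\le A(\xi)-A(\xi')\le\sum_i|\xi_i\setminus\xi_i'|^{\omega_i}\prod_{j\ne i}|\xi_j|^{\omega_j}.$$

*Proof.* Part (i) is Hölder's inequality, because $\sum_{\mathcal F}\gamma_i\le n_i$. It gives the upper bound in (ii). For the lower bound, take $\gamma_i\equiv\prod_{j\ne i}|\xi_j|^{-1}$. Extending admissible functions by zero and adding them gives (iii) and the first inequality in (iv). For the second inequality, apply (i) for each $i$ to the tuples with $x_i\notin\xi_i'$. ∎

Lemma 2 and part (i) imply that, for every convex set $O$,
$$\bar Q_N(O^c)\le N\sum_i\mu_i(O^c)^{\omega_i}.\tag{5}$$

**Lemma 4.** *At $\tau=1$, we have $R^{-d}A(\zeta^{\mathbf t}\cap[0,R)^d)\to\Psi(\mathbf t)$ in $L^1$ as $R\to\infty$. The value $\Psi(\mathbf t)$ is positive when all $t_i>0$, and*
$$\Psi(\mathbf t)\le\min\Big\{\prod_it_i^{\omega_i},\ \kappa_0\prod_it_i\Big\},\qquad\kappa_0:=\int_{\mathbb R^{\bar d}}e^{-c(0,z)}dz.$$
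*Moreover, for $\mathbf t'\le\mathbf t$,*
$$0\le\Psi(\mathbf t)-\Psi(\mathbf t')\le\sum_i(t_i-t_i')^{\omega_i}\prod_{j\ne i}t_j^{\omega_j}.\tag{6}$$

*Proof.* Positivity is immediate from the definition. For the inequalities, take expectations in Lemma 3(ii), in $A\le\sum k$, and in Lemma 3(iv), using Hölder's inequality and Poisson thinning.

Let $X_R$ be the normalized affinity in the statement. Pack $[0,R)^d$ with $\lfloor R/R_0\rfloor^d$ cubes of side $R_0$. Lemma 3(iii) and the law of large numbers give
$$\limsup_{R\to\infty}\mathbb E(\Psi-X_R)_+\le\Psi-\mathbb EX_{R_0}.$$
The right side can be made arbitrarily small. Since $\mathbb EX_R\le\Psi$, we get $\mathbb E|X_R-\Psi|\le2\mathbb E(\Psi-X_R)_+\to0$. ∎

Set $\Psi_\lambda(\mathbf t)=\Psi(\lambda\mathbf t)/\lambda$ for $\lambda<\infty$, and $\Psi_\infty(\mathbf t)=\prod_it_i^{\omega_i}$. All these functions satisfy (6).

**Lemma 5 (Dense samples).** *Let $h\to0$ and $\lambda_N\to\lambda\in(0,\infty]$, and put $g=\Psi_\lambda(p_1,\dots,p_m)$. For every Borel set $O$, we have $A(\xi\cap O)/N\to\int_Og$ in $L^1$.*

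*Proof.* **Constant intensities.** Let $\zeta$ consist of independent Poisson processes with intensities $Nt_i$ on a cube $O$. We claim that $A(\zeta)/N\to\operatorname{vol}(O)\Psi_\lambda(\mathbf t)$ in $L^1$.

If $\lambda<\infty$, rescale space by $1/h$. The penalty becomes $1$ and the intensities become $\lambda_N\mathbf t$. By Lemma 3(iv), replacing $\lambda_N$ with $\lambda$ changes the affinity by $o(N)$ in $L^1$. Lemma 4 then gives the claim.

If $\lambda=\infty$, cut $O$ into equal cubes whose side is much larger than $N^{-1/d}$ and much smaller than $h$. By (4) and Lemma 3(ii)–(iii),
$$(1-o(1))\sum_{\text{cells}}\prod_i|\zeta_i\cap\text{cell}|^{\omega_i}\le A(\zeta)\le\prod_i|\zeta_i|^{\omega_i}.$$
We may assume that all $t_i>0$, so the expected cell counts diverge. After division by $N$, the right side converges in $L^1$ to $\operatorname{vol}(O)\prod_it_i^{\omega_i}$. The expectation of the left side has the same limit, and the claim follows.

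**Step intensities.** Now let $\zeta_i$ have intensity $N\tilde p_i$, where the $\tilde p_i$ are constant on the cubes of a finite grid and vanish outside it. A tuple that meets two cubes either has diameter at least $\sqrt h$, or has $x_1$ within $\sqrt h$ of a face. In the first case $k=o(1)$ uniformly, by (4). In the second, the expected number of possible points $x_1$ is $o(N)$.

By Lemma 3(i) and (iii), $A(\zeta)$ differs from the sum of the affinities of the cubes by $o(N)$ in $L^1$. Hence $A(\zeta)/N\to\int\Psi_\lambda(\tilde p_1,\dots,\tilde p_m)$ in $L^1$.

**General densities.** For $\epsilon\in(0,1)$, choose step functions with $\|p_i\mathbf 1_O-\tilde p_i\|_1\le\epsilon$. Poissonization and thinning couple $\xi_i\cap O$ with $\zeta_i$ so that their symmetric difference has expected size at most $\sqrt N+N\epsilon$. Compare both with their intersection using Lemma 3(iv). With $\omega_*=\min_i\omega_i$, this gives
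$$\limsup_N\ \mathbb E|A(\xi\cap O)-A(\zeta)|/N\le C\epsilon^{\omega_*}.$$
Similarly, (6) and Hölder's inequality give $|\int\Psi_\lambda(\tilde p_1,\dots,\tilde p_m)-\int_Og|\le C\epsilon^{\omega_*}$. Here $C$ does not depend on $\epsilon$, so we may let $\epsilon\to0$. ∎

For the next two lemmas, suppose that all densities are bounded by $M$ and that $h\to0$. Write $z(\mathbf x)=(x_2-x_1,\dots,x_m-x_1)/h$. For bounded $\phi\ge0$ and integrable $f\ge0$, a change of variables gives
$$\frac1{\beta_N}\,\mathbb E\sum_{\mathbf x}\phi(x_1)f(z(\mathbf x))=\iint\phi(x)f(z)\,p_1(x)\prod_{i\ge2}p_i(x+hz_i)\,dx\,dz.\tag{7}$$
This quantity is at most $M^{m-1}\int\phi\,dP_1\int f$. It converges to $\int\phi\prod_ip_i\cdot\int f$, by continuity of translations in $L^1$ and dominated convergence.

Let $s(\mathbf x)$ be the sum of $k(\mathbf x')$ over the tuples $\mathbf x'\ne\mathbf x$ that share a point with $\mathbf x$. Suppose that $\mathbf x'$ shares $x_j$ and differs from $\mathbf x$ exactly on a nonempty set $\mathcal J$ of coordinates. By (4),
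$$k(\mathbf x')\le\prod_{i\in\mathcal J}e^{-c_0|x_i'-x_j|^q/(m\tau)}.$$
Given $\mathbf x$, the factors are independent and each has expectation at most $Ch^d$. There are at most $N^{|\mathcal J|}$ such tuples. Summing over $\mathcal J$ shows that
$$\mathbb E[s(\mathbf x)\mid\mathbf x]\le C\lambda_N\qquad\text{when }\lambda_N\le1.\tag{8}$$

**Lemma 6 (Sparse samples).** *Let $\lambda_N\to0$ and $\mathcal U_N:=\sum_{\mathbf x}k(\mathbf x)\delta_{x_1}$. Then*
$$\mathbb E\sup_\phi\Big|\int\phi\,d(\bar Q_N-\mathcal U_N)\Big|=o(\beta_N),$$
*where the supremum is over 1-Lipschitz functions $\phi$ with $|\phi|\le1$.*

*Proof.* Since $a\le k$, Lemma 2 bounds the supremum by
$$\Big[\sum_{\mathbf x}k(\mathbf x)-A(\xi)\Big]+\sum_{\mathbf x}k(\mathbf x)\operatorname{diam}(\mathbf x).$$
By (7), the second term has expectation $O(h\beta_N)$.

For the first term, use the admissible choice $\gamma_i(\mathbf x)=k(\mathbf x)/\sum_{\mathbf x':\,x_i'=x_i}k(\mathbf x')$. It satisfies $\gamma_i\ge k/(k+s)$, so
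$$\sum_{\mathbf x}k-A(\xi)\le\sum_{\mathbf x}\frac{ks}{k+s}\le\sum_{\mathbf x}\min\{k,s\}.$$
By (8), conditional Jensen and (7), the expectation is at most $C\beta_N\int\min\{e^{-c(0,z)},C\lambda_N\}\,dz$. This is $o(\beta_N)$ by dominated convergence. ∎

**Lemma 7 (Closest tuples).** *Let $h_*=N^{-m/\bar d}$. The point process $\Xi_N$ of the pairs $(x_1,c(\mathbf x)/h_*^q)$ converges in distribution, for the vague topology, to the Poisson process with points*
$$\big(Y_j,\ (\Gamma_j/(vI))^{q/\bar d}\big),\qquad j\ge1.$$
*For every $N$, its intensity is at most $M^{m-1}P_1(dx)\otimes v\,d(t^{\bar d/q})$.*

*Proof.* We apply (7) and (8) with $h_*$ in place of $h$. Note that $N^mh_*^{\bar d}=1$ and $Nh_*^d=N^{-1/(m-1)}\to0$. By homogeneity, $\{z:c(0,z)\le t\}$ has volume $vt^{\bar d/q}$. Thus (7) gives the intensity bound. For every finite union $E$ of bounded boxes, it also shows that $\mathbb E\,\Xi_N(E)$ converges to the mass of $E$ under $\prod_ip_i(x)\,dx\otimes v\,d(t^{\bar d/q})$.

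We use the Chen–Stein bound of [2]. Consider a sum of indicators, each independent of the family outside a neighborhood that contains it. Its total variation distance to the Poisson law with the same mean is at most $2(b_1+b_2)$. Here $b_1$ sums the products of expectations over neighboring pairs, and $b_2$ sums the expectations of products over distinct neighboring pairs.

For $\Xi_N(E)$, call two tuples neighbors when they share a point. Each indicator has expectation $O(N^{-m})$ and has at most $mN^{m-1}$ neighbors, so $b_1=O(1/N)$. Each indicator is at most $Ce^{-c(\mathbf x)/h_*^q}$, so (7) and (8) give $b_2=O(Nh_*^d)$. Hence the void probabilities converge too.

By Kallenberg's criterion [14], convergence of means and void probabilities on finite unions of bounded boxes implies convergence to a Poisson process with absolutely continuous intensity. ∎

### B.2 Detailed Proof of Theorem 3

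**Parts (a) and (b).** Let $g$ be as in Lemma 5. By Lemma 4 and $Z>0$, we have $0<\int g<\infty$. Every subsequence has a further subsequence along which, almost surely,
$$A(\xi\cap O)/N\to\int_Og\qquad\text{and}\qquad\mu_i(O)\to P_i(O)$$
for $O=\mathbb R^d$ and for all rational boxes $O$. Along it, the measures $\bar Q_N/N$ are tight by (5), and their masses converge to $\int g$.

Let $O$ be an open box, and let $O'$ be a rational box that contains its $\epsilon$-neighborhood. A tuple whose convex hull meets $O$ either lies in $O'$ or has diameter at least $\epsilon$. By Lemma 2, Lemma 3(i) and (4),
$$\bar Q_N(O)\le A(\xi\cap O')+Ne^{-c_0\epsilon^q/\tau_N}.$$
Shrinking $O'$ shows that every limit point of $\bar Q_N/N$ is at most $g\,dx$ on boxes, and hence on all Borel sets. It has the same total mass, so it equals $g\,dx$. Normalizing proves both parts.

**Part (c).** Let $\phi\ge0$ be bounded and Lipschitz. By (7),
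$$\beta_N^{-1}\,\mathbb E\int\phi\,d\mathcal U_N\to\kappa_0\int\phi\prod_ip_i.$$
Tuples without a common point are independent. Hence (7) and (8) give
$$\operatorname{Var}\int\phi\,d\mathcal U_N\le\|\phi\|_\infty^2\,\mathbb E\sum_{\mathbf x}k\,(k+s)=O(\beta_N).$$
As $\beta_N\to\infty$, Lemma 6 shows that $\beta_N^{-1}\int\phi\,d\bar Q_N\to\kappa_0\int\phi\prod_ip_i$ in probability. Dividing by the case $\phi=1$ proves (c).

**Part (d).** Here $\lambda_N^{m-1}=\beta_N/N\to0$. With $\varrho_N=\beta_N^{-q/\bar d}=(h_*/h)^q$, we have
$$\mathcal U_N=\sum_{(x,t)\in\Xi_N}e^{-\varrho_Nt}\,\delta_x.$$
By the intensity bound in Lemma 7, the points outside a large compact set contribute uniformly small expected mass. Therefore $\mathcal U_N$ converges in distribution to $\sum_je^{-T_j}\delta_{Y_j}$, whose mass is almost surely positive and finite. Lemma 6 transfers this limit to $\bar Q_N$, and normalizing proves (d).

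**Part (e).** Now $\varrho_N\to\infty$. Let $t_1\le t_2\le\cdots$ be the second coordinates of the points of $\Xi_N$. Using the cheapest tuple alone gives $A(\xi)\ge e^{-\varrho_Nt_1}$. Since $a\le k$, for large $N$ the other tuples contribute to $Q_N$ a mass of at most
$$\sum_{j\ge2}e^{-\varrho_N(t_j-t_1)}\le e^{-(\varrho_N-1)(t_2-t_1)}\,e^{t_1}\sum_je^{-t_j}.$$
By Lemma 7, the gap $t_2-t_1$ converges in distribution to a positive random variable, and $e^{t_1}\sum_je^{-t_j}$ is tight. The bound therefore tends to zero in probability. The diameter of the cheapest tuple tends to zero in probability by (4). Its first point converges in distribution to $Y_1$, by Lemma 7 and its intensity bound. ∎

### B.3 Proof of Corollary 2

Sufficiency is Theorem 3(a).

Suppose that $\tau_N\ge\tau_0>0$ along a subsequence. Take a closed ball $O$ of diameter $\tau_0^{1/q}$. Let the densities put mass $1-\epsilon$ on pairwise disjoint parts of $O$, and mass $\epsilon$ on a common density supported away from $O$. Then $G(O)=0$. On the other hand, Lemma 3(ii)–(iii) and (5) give, in probability,
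$$A(\xi)/N\ge(1-\epsilon)/e-o(1),\qquad\bar Q_N(O^c)/N\le\sum_i\epsilon^{\omega_i}+o(1).$$
For small $\epsilon$, we get $Q_N(O)\ge1/2$ with probability tending to one, so consistency fails.

Suppose instead that $\tau_N\to0$ but $\lambda_N\not\to\infty$. Then one of the regimes (b)–(e) holds along a subsequence. Let every $p_i$ be the standard Gaussian density $p$, so that $G$ has density $p$. In regime (b), Lemma 4 bounds the limiting density by $Cp^m$, so it differs from $p$. In regimes (c)–(e), the limit has mean measure $P_\times\ne G$. ∎

## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

[2] R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, 1989.

[3] H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.

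[4] M. Bonafini, O. Minevich and B. Schmitzer. Hellinger–Kantorovich barycenter between Dirac measures. arXiv:2206.11211.

[5] G. Carlier, A. Delalande and Q. Mérigot. Quantitative stability of barycenters in the Wasserstein space. *Probab. Theory Relat. Fields*, 2024.

[6] P. Carlotti, S. Liu and Y. Yao. Product Monte Carlo: expectation under a product of densities. arXiv:2610.12702.

[7] L. Chizat, G. Peyré, B. Schmitzer and F.-X. Vialard. Unbalanced optimal transport: dynamic and Kantorovich formulations. *J. Funct. Anal.*, 2018.

[8] L. Devroye. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.*, 1983.

[9] P. Dupuis and Y. Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. arXiv:1911.07422.

[10] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields*, 2015.

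[11] G. Friesecke, D. Matthes and B. Schmitzer. Barycenters for the Hellinger–Kantorovich distance over $\mathbb R^d$. arXiv:1910.14572.

[12] M. Gazdieva, J. Choi, A. Kolesov, J. Choi, P. Mokrov and A. Korotin. Robust barycenter estimation using semi-unbalanced neural optimal transport. arXiv:2410.03974.

[13] C. Genest and J. Zidek. Combining probability distributions: a critique and an annotated bibliography. *Statist. Sci.*, 1986.

[14] O. Kallenberg. *Random Measures*, 3rd edition. Academic Press, 1983.

[15] K. Le, H. Nguyen, Q. M. Nguyen, T. Pham, H. Bui and N. Ho. On robust optimal transport: computational complexity and barycenter computation. arXiv:2102.06857.

[16] M. Liero, A. Mielke and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 2018.

[17] W. Neiswanger, C. Wang and E. Xing. Asymptotically exact, embarrassingly parallel MCMC. *UAI*, 2014.

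[18] S. Nietert, Z. Goldfeld and S. Shafiee. Robust distribution learning with local and global adversarial corruptions. *COLT*, 2024.

[19] S. Singh and B. Póczos. Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.

[20] S. Srivastava, C. Li and D. Dunson. Scalable Bayes via barycenter in Wasserstein space. *J. Mach. Learn. Res.*, 2018.

[21] X. Wang and D. Dunson. Parallelizing MCMC via Weierstrass sampler. arXiv:1312.4605.

[22] X. Wang, F. Guo, K. Heller and D. Dunson. Parallelizing MCMC with random partition trees. arXiv:1506.03164.

[23] J. Yang and Y. Zhang. Gaussian-restricted barycenters for KL-unbalanced optimal transport: variational theory and fixed-point convergence. arXiv:2609.02870.

[24] J. Yukich. *Probability Theory of Classical Euclidean Optimization Problems*. Springer, 1998.
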